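# A Converse to Double/Debiased Machine Learning and the Limits of Efficient Weighting in Possibly Misspecified GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which parameters can be estimated more accurately than the black-box regressions on which they are built. Suppose an estimand does not depend on how the controls are coded, and some estimator of it beats the first-step rate. Then the estimand must be a function of two marginal distributions: that of the dependent variables and that of the regression function. No smoothness or functional form is assumed. We also characterize the estimands that are free of any given second-order bias terms, and show that double/debiased machine learning (DML) attains the resulting bounds for smooth estimands. We then ask whether efficient weighting can be combined with misspecification-robust inference in the over-identified partially linear instrumental variables (PLIV) model. With the usual DML first steps it cannot be done uniformly, whichever pseudo-true value is chosen. If the conditional error variance varies by a factor $\kappa$, the smallest worst-case variance ratio relative to efficient GMM is exactly $(1+\kappa)^2/(4\kappa)$, and residualized two-stage least squares attains it. If the instrument regression converges more slowly than $N^{-1/4}$, identity weighting is optimal instead.

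**Keywords:** double/debiased machine learning, GMM, misspecification, structure-agnostic lower bounds, double robustness, two-stage least squares.

**JEL Classification:** C13, C14, C26, C36.

## 1 Introduction

Over-identifying restrictions improve precision when the moments are weighted efficiently (Hansen, 1982). In a correctly specified model this gain survives a machine learning first step. Given a Neyman orthogonal moment function and a product rate condition on the nuisance estimates, the weighting matrix only has to be estimated consistently (Chernozhukov et al., 2018, 2022).

When the restrictions fail, the weighting matrix becomes part of the estimand (Hall and Inoue, 2003). Kang (2026b) constructs orthogonal scores for this case and obtains confidence intervals that are uniformly valid with or without correct specification. In the PLIV model his results carry two extra requirements. Two-stage least squares (2SLS) needs the regression of the instruments on the controls to converge faster than $N^{-1/4}$. Efficient weighting needs new first steps, which are conditional third moments.

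These are sufficient conditions for particular estimands. But a pseudo-true value is a choice, since any functional that equals the structural parameter under the model is a candidate. Does some choice give both efficiency and robust inference from the usual first steps? A lower bound for a given functional cannot answer this question. One needs to know which functionals can be debiased at all.

This paper provides that characterization. Let $\beta(X)$ be a vector of regressions of functions of $V$ on controls $X$, known up to an $L^2$ error $\epsilon$. Consider any bounded estimand that does not depend on the coding of $X$. Theorem 1 and Corollary 1 show the following.

- If it can be estimated consistently, it is determined by the joint law of $(V,\beta(X))$.
- If it can be estimated with error $o(\epsilon)$, it is determined by the two *marginal* laws of $V$ and $\beta(X)$.
- If it can be estimated with error $o(\epsilon^2)$, it is determined by the law of $V$, and so makes no use of the controls.

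Between the last two cases, the absence of a product $\epsilon_j\epsilon_k$ from the error corresponds to a linear partial differential equation. For smooth functions of the admissible averages, DML attains the resulting bound (Theorem 2). A functional of the residuals $V-E[V|X]$ can be debiased only if it is a function of their covariance matrix (Proposition 1).

We then answer the question about weighting (Theorem 3). Here the estimand need not be invariant, differentiable, or of GMM form. Let $\epsilon_z$ be the error of the instrument regression, let $\kappa$ bound the ratio of conditional error variances, and let $\lambda$ bound the condition number of the residual instrument covariance. Under the product rate condition, the best worst-case variance ratio of a robust procedure to efficient GMM is as follows.

| Instrument regression | Best variance ratio | Attained by |
|---|---|---|
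| $N^{-1/2}\ll\epsilon_z\ll N^{-1/4}$ | $(1+\kappa)^2/(4\kappa)$ | 2SLS |
| $\epsilon_z\gg N^{-1/4}$ | $(1+\kappa\lambda)^2/(4\kappa\lambda)$ | identity weighting |

The ratio one is attainable in both rows if validity is required only under the model. The loss appears in full once validity is required on an arbitrarily small fixed neighbourhood of it. Learning all conditional second moments does not remove the loss, while learning third moments does (Proposition 2).

This paper is related to two literatures. The first studies structure-agnostic lower bounds, in the framework of Balakrishnan, Kennedy and Wasserman (2023), which we adopt. They treat quadratic functionals and the expected conditional covariance. Bonvini et al. (2024) treat average treatment effects, and Jin and Syrgkanis (2025) treat linear functionals of generalized regressions. Those papers start from a functional and derive its rate, whereas we start from a rate and derive the functional. Our basic indistinguishability step uses the familiar device of randomizing over many small cells (Robins and Ritov, 1997; Robins et al., 2009). The new part is an argument that chains such steps into exact invariances of an arbitrary nonlinear estimand. Rotnitzky, Smucler and Robins (2021) characterize parameters with a mixed bias property and leave open the characterization of all rate doubly robust parameters. Corollary 1 gives one for invariant parameters when the two nuisances are prescribed regressions on the same controls. Gu et al. (2026) and Gu (2026) improve on DML using more information about the learner than its error rate. Escanciano and Terschuur (2026) study a different efficiency cost, that of second-order orthogonality.

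The second literature concerns misspecified GMM (Hall and Inoue, 2003; Hansen and Lee, 2021; Andrews, Chen and Tecchio, 2025). Kang (2026a) and Chow and Kasahara (2026) give efficiency results for weighted estimands. Armstrong and Kolesár (2021) bound the length of intervals that must cover the *structural* parameter under local misspecification. Our intervals only have to cover a pseudo-true value of the researcher's choosing, and the loss comes entirely from the first step. The constant in Theorem 3 is the Kantorovich bound on the inefficiency of least squares (see Bloomfield and Watson, 1975). That it bounds the inefficiency of 2SLS from above is classical. We show that no robust procedure does better.

Section 2 sets up the estimation problem. Section 3 gives the characterization. Section 4 treats the PLIV model, and Section 5 concludes. All proofs are in the Appendix.

We write $\delta_q$ for the point mass at $q$ and $f_\#\nu$ for the image of a measure $\nu$ under $f$. The norm of a signed measure is its total variation. The symbol $\Phi$ denotes the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

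## 2 Estimation with a black-box first step

We observe $N$ independent copies of $W=(V,X)$, where $V$ takes values in a compact Euclidean set $\mathcal V$. We take $X$ uniform on $[0,1]$. Every atomless law on a Polish space can be recoded in this way. Treating the law of $X$ as known strengthens the lower bounds, and our estimators do not use it.

Let $q_x$ be the conditional law of $V$ given $X=x$. It is restricted to a weakly closed convex set $\mathcal Q$ of laws on $\mathcal V$. Fix a continuous $t:\mathcal V\to\mathbb R^d$, and put $\beta(q)=\int t\,dq$ and $\mathcal B=\beta(\mathcal Q)$. The nuisance function is
$$\beta_P(x)=\beta(q_x)=E_P[t(V)\mid X=x].$$

A *profile* is a probability measure on $\mathcal Q$. The profile $\pi_P$ of $P$ is the law of $q_X$. The class of data generating processes is $\mathcal P=\{P:\pi_P\in\mathcal O\}$, where $\mathcal O$ is a nonempty convex set that is weakly open in the set of profiles. It may be a small neighbourhood, so the results are local.

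**Definition 1.** An *estimand* is a bounded function $T:\mathcal P\to\mathbb R$. It is *invariant* if $T(P)$ depends only on $\pi_P$.

Invariance says that relabelling the controls, or discarding controls that carry no further information about $V$, leaves the estimand unchanged. Average treatment effects and the usual GMM pseudo-true values with nonparametric covariate adjustment are invariant.

The first step is a measurable function $\widehat\beta:[0,1]\to\mathcal B$. We treat it as fixed, as it is within one fold of cross-fitting. For $\epsilon\in(0,1]^d$, a pair $(P,\widehat\beta)$ is *admissible* if $P\in\mathcal P$ and $\|\widehat\beta_j-\beta_{P,j}\|_{L^2}\le\epsilon_j$ for every $j$. Define
$$R_N(\epsilon)=\inf_{\widehat T}\ \sup_{(P,\widehat\beta)\text{ admissible}}E_P\big|\widehat T(W_1,\dots,W_N,\widehat\beta)-T(P)\big|,\qquad R(\epsilon)=\inf_N R_N(\epsilon).$$
The estimator may use $\epsilon$ and the whole function $\widehat\beta$. Thus $R(\epsilon)$ is the error that no amount of data removes.

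**Definition 2.** A positive function $\phi(\epsilon)$ is *removable* for $T$ if $\inf_\epsilon R(\epsilon)/\phi(\epsilon)=0$.

If $\phi$ is not removable, there is a constant $c>0$ with $R_N(\epsilon)\ge c\,\phi(\epsilon)$ for all $N$ and $\epsilon$. We write $\underline\epsilon=\min_j\epsilon_j$. If $T$ can be estimated at rate $N^{-1/2}$ from first steps that are all slower than $N^{-1/2}$, then $\underline\epsilon$ is removable.

**Example 1 (Partialling out).** Take $\mathcal V=[-1,1]^d$ and $t(v)=v$, and let $\mathcal Q$ contain all laws on $\mathcal V$. Write $\tilde V=V-\beta_P(X)$ and $\Sigma(P)=E_P[\tilde V\tilde V']$.

**Example 2 (Treatment effects).** Take $V=(Y,Z)\in[-1,1]\times\{0,1\}$ and $t=(Z,ZY,(1-Z)Y)$. Let $\mathcal Q$ impose $e\le q(Z=1)\le1-e$ for some $e\in(0,1/2)$. Up to constants, a common error bound for $\beta_P$ is equivalent to one for the propensity score and the two outcome regressions.

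In both examples $\mathcal B$ is a polytope with nonempty interior.

## 3 The estimands that can be debiased

### 3.1 A converse to DML

For a set $\mathcal E$ of pairs $(j,k)$, where $j=k$ is allowed, let $\mathcal H_{\mathcal E}$ be the set of continuous $b:\mathcal B\to\mathbb R$ such that
$$\partial_j\partial_k b=0\quad\text{for all }(j,k)\in\mathcal E,$$
in the sense of distributions on the interior of $\mathcal B$. We say that $T$ is *determined by* a list of quantities if it takes equal values at any two laws in $\mathcal P$ for which those quantities agree.

**Theorem 1 (Converse to DML).** *Let $T$ be an invariant estimand.*

*(i) If the constant $1$ is removable, $T$ is determined by the joint law of $(V,\beta_P(X))$.*

*(ii) If $\underline\epsilon$ is removable, $T$ is determined by the law of $V$ and the law of $\beta_P(X)$.*

*(iii) Suppose $\mathcal B$ is a polytope with nonempty interior. If $\underline\epsilon$ is removable and $\epsilon_j\epsilon_k$ is removable for every $(j,k)\in\mathcal E$, then $T$ is determined by the law of $V$ and the numbers $E_P[b(\beta_P(X))]$, $b\in\mathcal H_{\mathcal E}$.*

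Part (ii) turns a lower bound into a comparison of two distributions. If two laws share both marginals but have different values of $T$, then $R_N(\epsilon)\ge c\,\underline\epsilon$ for all $N$ and $\epsilon$. No correction of any order then removes the first-step bias. In part (iii), different products may be removable along different sequences of $\epsilon$, so the result covers multiple robustness.

**Corollary 1.** *Let $T$ be invariant and let $\mathcal B$ be a polytope with nonempty interior.*

*(a) Unless $T$ is determined by the law of $V$, there is $c>0$ such that $R_N(e,\dots,e)\ge ce^2$ for all $N$ and $e\in(0,1]$.*

*(b) Split $\beta$ into two blocks $\beta^1,\beta^2$ with errors $e_1,e_2$. If $R\le Ce_1e_2$ for all $e_1,e_2$, then $T$ is determined by the law of $V$ and the matrix $E_P[\beta_P^1(X)\beta_P^2(X)']$.*

By (a), second-order bias is unavoidable for every invariant estimand that uses the controls. By (b), an estimand that is doubly robust in two given regressions can use the controls only through the expected conditional covariance.

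### 3.2 DML attains the bound

Consider estimands built from the averages that Theorem 1(ii) allows:
$$T(P)=\Psi\big(E_P[a(V)+b(\beta_P(X))]\big).\tag{1}$$
Here $a$ and $b$ take values in a Euclidean space, $a$ is bounded and measurable, $b$ is twice continuously differentiable near $\mathcal B$, and $\Psi$ is Lipschitz. Adding the first-step influence function (Newey, 1994) gives the DML estimator
$$\widehat T=\Psi\Big(\frac1N\sum_{i=1}^N\psi(W_i,\widehat\beta)\Big),\qquad \psi(W,\beta)=a(V)+b(\beta(X))+\partial b(\beta(X))\{t(V)-\beta(X)\}.\tag{2}$$

**Theorem 2 (Optimality of DML).** *Suppose $\mathcal B$ has nonempty interior and $T$ has the form (1). Over admissible pairs, the estimator (2) satisfies*
$$E_P|\widehat T-T(P)|\le C\Big(N^{-1/2}+\sum_{(j,k):\,\partial_j\partial_kb\not\equiv0\text{ on }\mathcal B}\epsilon_j\epsilon_k\Big).\tag{3}$$
*Moreover, the representation (1) can be chosen so that the sum in (3) is bounded above and below by constant multiples of $R(\epsilon)$, for all $\epsilon$.*

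Thus the averages that appear in Theorem 1(ii) and (iii) can be estimated at the corresponding rates when $b$ is smooth. One estimator is minimax for every configuration of first-step errors, up to a constant factor and the sampling term $N^{-1/2}$.

## 4 The partially linear IV model

Take Example 1 with $V=(Y,D,Z')'$, where $Y$ and $D$ are scalars and $Z$ contains $d_z\ge2$ instruments. Write $\beta_P=(\ell,r,z)$ for the three regressions, and
$$\Pi=E_P[\tilde Z\tilde D],\qquad S=E_P[\tilde Z\tilde Z'],\qquad \bar m(\theta)=E_P[\tilde Z\tilde Y]-\Pi\theta .$$
The model is correctly specified if
$$Y=D\theta_0+g(X)+U,\qquad E_P[U\mid X,Z]=0.\tag{4}$$
In that case efficient GMM has asymptotic variance $\sigma_*^2(P)=(\Pi'\Omega^{-1}\Pi)^{-1}$, where $\Omega=E_P[\tilde Z\tilde Z'U^2]$.

### 4.1 Estimands based on residuals

Call an estimand *residual-based* if it depends on $P$ only through the distribution of the conditional law of $\tilde V$ given $X$. This includes every functional of the law of $\tilde V$, and hence the population version of any method applied to the residualized data.

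**Proposition 1.** *In Example 1, let $T$ be residual-based. If $\underline\epsilon$ is removable, then $T$ is determined by $\Sigma(P)$.*

The 2SLS estimand is a function of $\Sigma$. The two-step efficient GMM estimand is not, even arbitrarily close to the model (Appendix A.6, Step 1). On any domain containing the two laws exhibited there, its minimax risk is therefore at least $c\,\underline\epsilon$.

### 4.2 The efficiency bound for robust inference

We now allow any estimand. Fix $\kappa,\lambda>1$, $0<c\le1/(8\kappa\lambda)$, $\bar\mu\in(0,\infty]$ and $\alpha\in(0,1)$. Let $\mathcal P_{IV}$ contain the laws with
$$\|\Pi\|>c,\qquad S\succ cI,\qquad \min_\theta\|\bar m(\theta)\|<\bar\mu .$$
The constant $\bar\mu$ limits the misspecification and may be arbitrarily small.

Let $\mathcal P_0\subset\mathcal P_{IV}$ contain the laws for which (4) holds, $S$ has condition number at most $\lambda$, and
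$$\underline v\le E_P[U^2\mid X,Z]\le\kappa\underline v\quad\text{for some }\underline v\ge c .$$
Each coordinate of $\widehat\ell,\widehat r,\widehat z$ has $L^2$ error at most $\epsilon_\ell,\epsilon_r,\epsilon_z$, respectively. These are positive sequences tending to zero.

**Definition 3.** A *robust procedure* consists of a bounded function $T:\mathcal P_{IV}\to\mathbb R$ and intervals $[\underline T_N,\overline T_N]$, computed from the sample and the first step, such that:

(a) $T(P)=\theta_0$ for $P\in\mathcal P_0$;

(b) $P(T(P)<\underline T_N)$ and $P(T(P)>\overline T_N)$ are each at most $\alpha/2+o(1)$;

(c) $\overline T_N-\underline T_N=O_P(N^{-1/2})$.

Conditions (b) and (c) hold uniformly over admissible pairs with $P\in\mathcal P_{IV}$. The procedure has *inefficiency at most $K$* if
$$P\Big(\overline T_N-\underline T_N>2c_\alpha\sqrt{K\sigma_*^2(P)/N}\Big)\to0$$
uniformly over admissible pairs with $P\in\mathcal P_0$. Let $K^*$ be the infimum of such $K$ over all robust procedures.

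For a Wald interval, $K$ bounds the ratio of its variance to the efficient variance.

**Theorem 3 (Efficiency bound for robust inference).** *Suppose $\sqrt N\epsilon_z(\epsilon_\ell+\epsilon_r)\to0$.*

*(i) If $\sqrt N\epsilon_z\to\infty$ and $\sqrt N\epsilon_z^2\to0$, then*
$$K^*=\frac{(1+\kappa)^2}{4\kappa}.$$
*Residualized 2SLS with a misspecification-robust standard error achieves every $K>K^*$.*

*(ii) If $\sqrt N\epsilon_z^2\to\infty$, then*
$$K^*=\frac{(1+\kappa\lambda)^2}{4\kappa\lambda}.$$
*Identity-weighted GMM with a misspecification-robust standard error achieves every $K>K^*$.*

*Both lower bounds hold even if $\ell$ and $r$ are known to be zero.*

The procedure in (i) is that of Kang (2026b), with the standard error bounded away from zero. It is therefore exactly minimax among all choices of estimand and interval.

Part (ii) shows that his additional rate condition reflects a real threshold. If $\epsilon_z\gg N^{-1/4}$, no robust procedure uniformly matches the precision of 2SLS. This remains so as $\kappa\downarrow1$, that is, under near homoskedasticity.

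**Remark 1.** The equal-tail requirement affects only the constant. An interval with coverage $1-\alpha>1/2$ satisfies (b) with $2\alpha$ in place of $\alpha$. The lower bounds then hold after multiplication by $(c_{2\alpha}/c_\alpha)^2$, which is about $0.70$ at the 95% level.

**Remark 2.** Theorem 3 concerns estimands that do not change with $N$, and efficiency that is uniform over $\mathcal P_0$. For invariant estimands the uniformity is not needed: for each $K<K^*$, the proof shows that the length requirement fails at one of two fixed laws. All our lower bounds concern procedures whose guarantees rest on first-step error rates, as those of DML do. They do not exclude gains from known smoothness or sparsity.

The last result identifies the additional first steps that restore efficiency.

**Proposition 2.** *Enlarge the first step to all conditional moments of $V$ given $X$ up to a given order, each with error $\epsilon_N$. Suppose $\sqrt N\epsilon_N\to\infty$ and $\sqrt N\epsilon_N^2\to0$.*

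*(a) With moments up to order two, $K^*\to(1+\kappa)^2/(4\kappa)$ as $c\downarrow0$.*

*(b) With moments up to order three, $K^*\le1$.*

Part (b) is in substance the construction in Appendix B of Kang (2026b). Part (a) shows that no choice of estimand makes second moments sufficient.

## 5 Conclusion

An invariant estimand can be debiased from black-box regressions only if it is a function of the marginal laws of the dependent variables and of the regressions. For smooth estimands of this kind, DML is optimal. The efficient GMM weighting matrix is not such a function. This is harmless under correct specification, where the weight does not affect the estimand. Once inference must remain valid under misspecification, no choice of pseudo-true value recovers uniform efficiency. With the usual first steps, the best worst-case precision is that of 2SLS or of identity weighting, depending on how fast the instrument regression converges.

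## Appendix A Proofs

### A.1 Preliminary lemmas

In A.1 and A.2 we assume $\inf_\epsilon R(\epsilon)=0$, which each removability hypothesis implies. Estimators are truncated to $[-\|T\|_\infty,\|T\|_\infty]$. For a signed measure $\nu$ on $\mathcal Q$, write $\operatorname{bar}\nu=\int q\,\nu(dq)$ for its barycentre. Under profile $\pi$, the law of $V$ is $\operatorname{bar}\pi$ and the law of $\beta_P(X)$ is $\beta_\#\pi$.

We define $F:\mathcal O\to\mathbb R$ in two cases and prove Theorem 1 for $F$ in both.

*Case I: $T$ is invariant.* Put $F(\pi_P)=T(P)$. Every profile is the profile of some law, because $\mathcal Q$ is a compact metric space.

*Case II: $T$ is arbitrary and $\mathcal V$ is finite.* We symmetrize $T$, in the spirit of the Hunt–Stein theorem. Cut $[0,1]$ into $M$ equal cells. Let $P_M$ be the random law whose conditional laws are constant on cells and drawn independently from $\pi$. Put
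$$F(\pi)=\lim_M E[T(P_M)]$$
along a fixed free ultrafilter, with $T=0$ outside $\mathcal P$. Since $\mathcal O$ is open, $\Pr(P_M\in\mathcal P)\to1$. The proof of Lemma 1(a) shows that $T(P_M)$ is continuous in the draws on the open set where $P_M\in\mathcal P$, so the expectation exists.

Call two profiles *$\epsilon$-matched* if they are finite mixtures $\pi=\sum_lw_l\pi_l$ and $\pi'=\sum_lw_l\pi_l'$ such that, for each $l$:

- $\pi_l$ and $\pi'_l$ have the same barycentre $\bar q_l$;
- $|\beta_j(q)-\beta_j(\bar q_l)|\le\epsilon_j$ for all $j$, almost surely under both.

Every profile is $\epsilon$-matched with itself, as one sees by conditioning on a fine partition of $\mathcal B$.

**Lemma 1.** *Let $\pi,\pi'\in\mathcal O$.*

*(a) For each $\eta>0$ there is $\gamma>0$, not depending on $\pi,\pi'$, such that $|F(\pi)-F(\pi')|\le\eta$ whenever the two profiles have a coupling with $E\|q-q'\|\le\gamma$.*

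*(b) If $\pi$ and $\pi'$ are $\epsilon$-matched, then $|F(\pi)-F(\pi')|\le2R(\epsilon)$.*

*Proof.* (a) Choose $N$, $\epsilon$ and an estimator with maximal risk below $\eta/3$. Suppose $P,P'\in\mathcal P$ and $\int\|q_x-q_x'\|\,dx\le2\gamma$. For small $\gamma$, the first step $\widehat\beta=\beta_P$ is admissible for both laws, because $t$ is bounded. The two expectations of the estimator differ by at most $2N\gamma\|T\|_\infty\le\eta/3$. Hence $|T(P)-T(P')|\le\eta$.

In Case I, realize the coupling on $[0,1]$. In Case II, couple the draws cell by cell and use the law of large numbers.

(b) Fix $N$ and an estimator. We construct a prior on (law, first step) from $\pi$, and a second prior in the same way from $\pi'$.

In Case I, cut $[0,1]$ into intervals of lengths $w_l$, and cut each interval into $M$ equal cells. Choose a map $Q_l:[0,1)\to\mathcal Q$ with law $\pi_l$. On a cell of interval $l$, rescaled to $[0,1)$ with coordinate $u$, use the conditional law $Q_l(u+\xi\bmod1)$. The shifts $\xi$ are uniform and independent across cells. Every realization has profile $\pi$.

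In Case II, draw independently for each of the $M$ cells a label $l$ with probability $w_l$, and then a conditional law from $\pi_l$. This generates $P_M$.

In both cases set $\widehat\beta=\beta(\bar q_l)$ on the cells with label $l$. This satisfies the error bounds. With probability at least $1-N^2/M$, the $X_i$ fall in distinct cells. Given the labels and such $X_i$, the $V_i$ are independent with laws $\bar q_{l(X_i)}$ under either prior. The expectations of the estimator under the two priors therefore differ by $O(1/M)$.

Letting $M\to\infty$ bounds $|F(\pi)-F(\pi')|$ by twice the maximal risk. Now take the infimum over estimators and $N$. ∎

For arbitrary profiles $\pi,\pi'$, not necessarily in $\mathcal O$, define
$$\operatorname{cost}(\pi,\pi')=\sup\big|F((1-s)\rho+s\pi')-F((1-s)\rho+s\pi)\big|.$$
The supremum is over profiles $\rho$ and $s\in[0,1]$ for which both arguments lie in $\mathcal O$. Mixing with a common $\rho$ preserves the hypotheses of Lemma 1, so both of its bounds hold for the cost.

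Let $\mathcal L$ be the set of signed measures $\nu$ on $\mathcal Q$ of total mass zero with the following property: $F(\rho)=F(\rho')$ whenever $\rho,\rho'\in\mathcal O$ and $\rho'-\rho$ is a multiple of $\nu$. If $\pi'-\pi\in\mathcal L$, then $\operatorname{cost}(\pi,\pi')=0$.

**Lemma 2 (Chaining).** *Fix $k$. Suppose that for every $\eta>0$ one can write $\nu=\sum_{i=1}^kA_i(\pi_i'-\pi_i)$, with profiles $\pi_i,\pi_i'$ and numbers $A_i\ge0$, such that*
$$\big(1+\max_iA_i\big)\sum_i\operatorname{cost}(\pi_i,\pi_i')<\eta .$$
*Then $\nu\in\mathcal L$. In particular, $\mathcal L$ is a linear space.*

*Proof.* Let $\rho,\rho'\in\mathcal O$ and $\rho'-\rho=u\nu$. By symmetry we may take $u>0$. Put $\rho_\tau=\rho+\tau u\nu$ for $\tau\in[0,1]$. This segment is a compact subset of the open set $\mathcal O$. Hence, for all small $s>0$, we have $(1-s)\rho_\tau+s\Lambda\in\mathcal O$ for every $\tau$ and every profile $\Lambda$.

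Fix such an $s$ and a representation of $\nu$. Set
$$\Lambda=\frac1k\sum_i\pi_i,\qquad n=\Big\lceil\frac{ku(1+\max_iA_i)}s\Big\rceil,\qquad s_i=\frac{(1-s)uA_i}n\le\frac sk .$$
Starting from $(1-s)\rho_{j/n}+s\Lambda$, replace $s_i\pi_i$ by $s_i\pi_i'$ for $i=1,\dots,k$ in turn. Every intermediate measure has the form $(1-s)\rho_{j/n}+s\Lambda'$ for a profile $\Lambda'$, and so lies in $\mathcal O$. The final measure equals $(1-s)\rho_{(j+1)/n}+s\Lambda$. The auxiliary mass $s\Lambda$ is thus restored, and the step can be repeated. After $n$ steps,
$$\big|F((1-s)\rho'+s\Lambda)-F((1-s)\rho+s\Lambda)\big|\le n\sum_i\operatorname{cost}(\pi_i,\pi_i')\le(1+ku/s)\,\eta .$$
By Lemma 1(a), the two values on the left tend to $F(\rho')$ and $F(\rho)$ as $s\to0$, uniformly in $\Lambda$. Let $\eta\to0$ and then $s\to0$.

Finally, $\mathcal L$ is closed under scalar multiplication. Each of its elements is a multiple of a difference of two profiles with zero cost. The case $k=2$ therefore gives closure under addition. ∎

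For $q,\,q+g,\,q+h,\,q+g+h\in\mathcal Q$, write
$$\square(q;g,h)=\delta_{q+g+h}-\delta_{q+g}-\delta_{q+h}+\delta_q .$$
This measure has barycentre zero.

**Lemma 3.** *We have $\square(q;g,h)\in\mathcal L$ in each of the following cases:*

*(a) $\underline\epsilon$ is removable and $\beta(h)=0$;*

*(b) $\epsilon_j\epsilon_k$ is removable, and $\beta(g)$ and $\beta(h)$ are multiples of the $j$th and $k$th unit vectors.*

*Proof.* Let $n_g=1+\lceil\max_i|\beta_i(g)|/\epsilon_i\rceil$, and define $n_h$ likewise. By telescoping, $\square(q;g,h)$ is the sum of $n_gn_h$ measures of the same form with sides $g/n_g$ and $h/n_h$.

Each of these equals $2(\pi_l'-\pi_l)$, where $\pi_l'$ and $\pi_l$ are uniform on the endpoints of the two diagonals of a small parallelogram. The diagonals have the same midpoint, and at each corner $\beta_i$ is within $\epsilon_i$ of its value at the midpoint. Averaging over $l$ gives
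$$\square(q;g,h)=2n_gn_h(\pi'-\pi)$$
with $\pi,\pi'$ $\epsilon$-matched, so that $\operatorname{cost}(\pi,\pi')\le2R(\epsilon)$.

We have $n_gn_h\le C/\underline\epsilon$ in case (a) and $n_gn_h\le C/(\epsilon_j\epsilon_k)$ in case (b). Lemma 2 applies. ∎

Every interior point of $\mathcal B$ is interior to a $d$-simplex contained in $\mathcal B$. Lifting the vertices to $\mathcal Q$ gives an affine right inverse of $\beta$ on this simplex. Hence Lemma 3(b) has the following consequence.

**(★)** Suppose $\epsilon_j\epsilon_k$ is removable. Near each interior point of $\mathcal B$, every small second difference in the directions $j,k$ equals $\beta_\#\nu$ for some $\nu\in\mathcal L$ with $\operatorname{bar}\nu=0$.

### A.2 Proof of Theorem 1

(i) Suppose $\pi$ and $\pi'$ induce the same joint law of $(V,\beta)$. Partition $\mathcal B$ into finitely many Borel sets of width at most $\epsilon_j$ in each coordinate $j$. Condition both profiles on the set containing $\beta(q)$. The weights and the conditional barycentres agree, so the profiles are $\epsilon$-matched. This holds for every $\epsilon$, so their cost is zero, and $\pi'-\pi\in\mathcal L$ by Lemma 2.

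(ii) We prove that
$$\operatorname{bar}\nu=0\ \text{ and }\ \beta_\#\nu=0\quad\Longrightarrow\quad\nu\in\mathcal L.\tag{5}$$
After rescaling, $\nu=\pi'-\pi$ for two profiles with the same two marginals. Condition on the partition used in (i). The positive weights $w_1,\dots,w_L$ are common to both profiles. The conditional barycentres $q_l,q_l'$ satisfy
$$\beta(q_l)=\beta(q_l'),\qquad\sum_lw_lq_l=\sum_lw_lq_l'.$$
Put $h_l=w_l(q_l'-q_l)$ and $Q_l=\sum_{i\le l}w_iq_i'+\sum_{i>l}w_iq_i\in\mathcal Q$. Modulo $\mathcal L$,
$$w_l(\delta_{q_l'}-\delta_{q_l})\ \equiv\ \delta_{q_l+h_l}-\delta_{q_l}\ \equiv\ \delta_{Q_l}-\delta_{Q_{l-1}}.$$
The first congruence is (i), applied to $(1-w_l)\delta_{q_l}+w_l\delta_{q_l'}$ and $\delta_{q_l+h_l}$. The second is Lemma 3(a), applied to $\square(q_l;Q_{l-1}-q_l,h_l)$.

Let $\pi_\epsilon=\sum_lw_l\delta_{q_l}$ and $\pi_\epsilon'=\sum_lw_l\delta_{q_l'}$. Since $Q_0=Q_L$, summing over $l$ gives $\pi_\epsilon'-\pi_\epsilon\in\mathcal L$. In the decomposition
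$$\nu=(\pi'-\pi_\epsilon')+(\pi_\epsilon'-\pi_\epsilon)+(\pi_\epsilon-\pi),$$
the outer pairs are $\epsilon$-matched and the middle pair has zero cost. The total cost is at most $4R(\epsilon)$, so Lemma 2 gives (5).

(iii) Define the linear space of signed measures on $\mathcal B$
$$\mathcal M=\{\beta_\#\nu:\nu\in\mathcal L,\ \operatorname{bar}\nu=0\}.$$
By (5), a measure $\nu$ with barycentre zero lies in $\mathcal L$ if and only if $\beta_\#\nu\in\mathcal M$.

We show that $\mathcal M$ is weak-star closed in $C(\mathcal B)^*$. By the Krein–Šmulian theorem, a convex subset of the dual of a separable Banach space is weak-star closed if it is weak-star sequentially closed (Conway, 1990, §V.12).

So let $\mu_n\in\mathcal M$ converge weak-star to $\mu$. The sequence is norm bounded. After a common rescaling, write $\mu_n=\gamma_n^+-\gamma_n^-$ with probability measures $\gamma_n^\pm$. These have equal means, because $\mu_n$ is the image of a measure with barycentre zero. Along a subsequence, $\gamma_n^\pm\to\gamma^\pm$ weakly.

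Triangulate the polytope $\mathcal B$ and lift its vertices. This gives a right inverse $\varsigma:\mathcal B\to\mathcal Q$ of $\beta$ that is Lipschitz in total variation. Put
$$\pi_n^\pm=\tfrac12\varsigma_\#\gamma_n^\pm+\tfrac12\delta_{\int\varsigma\,d\gamma_n^\mp},$$
and define $\pi^\pm$ in the same way from $\gamma^\pm$. The measure $\pi_n^+-\pi_n^-$ has barycentre zero and image $\mu_n/2$, so it lies in $\mathcal L$.

Weak convergence on $\mathcal B$ provides couplings whose expected distance tends to zero. Lemma 1(a) therefore gives $\operatorname{cost}(\pi_n^\pm,\pi^\pm)\to0$. By Lemma 2 with $k=3$, $\pi^+-\pi^-\in\mathcal L$. This measure has barycentre zero and image $\mu/2$. Hence $\mu\in\mathcal M$.

Let $\mathcal H$ be the set of continuous functions on $\mathcal B$ that annihilate $\mathcal M$. By the Hahn–Banach theorem, for $\nu$ with barycentre zero,
$$\nu\in\mathcal L\iff\int b\,d(\beta_\#\nu)=0\ \text{ for all }b\in\mathcal H.\tag{6}$$
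By (★), each $b\in\mathcal H$ has locally vanishing second differences in the directions $(j,k)\in\mathcal E$. Thus $\mathcal H\subset\mathcal H_{\mathcal E}$, and (6) proves the claim. ∎

### A.3 Proof of Corollary 1

(a) If no such $c$ exists, then $\underline\epsilon$ and all products are removable. The set $\mathcal H_{\mathcal E}$ then consists of affine functions, and $E_P[\beta_P(X)]=E_P[t(V)]$.

(b) Taking $e_1=e_2\to0$ shows that $\underline\epsilon$ is removable. Taking $e_2/e_1\to0$, and then $e_1/e_2\to0$, shows that all within-block products are removable.

Among any three indices, two lie in the same block. All third derivatives of $b\in\mathcal H_{\mathcal E}$ therefore vanish. So $b$ is an affine function plus a bilinear form in $(\beta^1,\beta^2)$. ∎

### A.4 Proof of Theorem 2

The score in (2) is bounded. Its bias is, up to sign, the mean of the second-order Taylor remainder of $b$ between $\widehat\beta(X)$ and $\beta_P(X)$. The Cauchy–Schwarz inequality gives (3). In particular $\inf_\epsilon R(\epsilon)=0$, so A.1 applies.

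Define the linear map
$$\mu(\nu)=\int\Big\{\int a\,dq+b(\beta(q))\Big\}\nu(dq),$$
the convex set $O=\mu(\mathcal O)$ and the subspace $\mathcal N=\mu(\mathcal L)$. Since $\mathcal O$ is open, $\mathcal N$ is parallel to the affine hull of $O$. Every $\nu$ of mass zero with $\mu(\nu)=0$ lies in $\mathcal L$, and $\mathcal L$ is linear. Hence $\Psi$ takes equal values at any two points of $O$ that differ by an element of $\mathcal N$.

Let $J$ be the orthogonal projection onto $\mathcal N^\perp$. For $x,y$ in the relative interior of $O$, cut the segment from $x$ to $y$ into short pieces. Split each piece into its components in $\mathcal N$ and $\mathcal N^\perp$. The intermediate points stay in $O$, and the moves in $\mathcal N$ leave $\Psi$ unchanged. Thus
$$|\Psi(x)-\Psi(y)|\le\operatorname{Lip}(\Psi)\,\|J(x-y)\|,$$
and by continuity this holds on all of $O$.

Therefore $\Psi=\tilde\Psi\circ J$ on $O$ for a Lipschitz function $\tilde\Psi$, which extends to the whole space. The triple $(\tilde\Psi,Ja,Jb)$ is another representation of $T$.

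By (★), $\partial_j\partial_k(Jb)=0$ on $\mathcal B$ whenever $\epsilon_j\epsilon_k$ is removable. Each product that remains in (3) is not removable, and so is at most $CR(\epsilon)$. The reverse bound follows by letting $N\to\infty$ in (3). ∎

### A.5 Proof of Proposition 1

A residual-based estimand is invariant. If two profiles agree after each $q$ is centred at its mean, their difference lies in $\mathcal L$. In particular, with $\iota(v)=\delta_v$, we have $\iota_\#\xi\in\mathcal L$ for every signed measure $\xi$ on $\mathcal V$ of mass zero.

For $\nu$ of mass zero, the measure $\nu-\iota_\#\operatorname{bar}\nu$ has barycentre zero. Applying (6) to it gives
$$\nu\in\mathcal L\iff\int\Big\{\int b\,dq-b(\beta(q))\Big\}\nu(dq)=0\ \text{ for all }b\in\mathcal H.\tag{7}$$

Let $q_v=(\delta_{v+h}+\delta_{v-h})/2$. Then $\delta_{q_v}-\delta_{q_{v'}}\in\mathcal L$ whenever the four points lie in $\mathcal V$. By (7), for $b\in\mathcal H$ the second difference $b(v+h)+b(v-h)-2b(v)$ does not depend on $v$. Mollifications of $b$ therefore have constant Hessian on interior cubes, so $b$ is a quadratic polynomial.

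For quadratic $b$, the expression in braces in (7) is linear in the covariance matrix of $q$. Hence $\Sigma(P)=\Sigma(P')$ implies $\pi_{P'}-\pi_P\in\mathcal L$. ∎

### A.6 Proof of Theorem 3

**Upper bounds.** Let
$$T=(\Pi'H\Pi)^{-1}\Pi'H\,E_P[\tilde Z\tilde Y],$$
with $H=S^{-1}$ in (i) and $H=I$ in (ii). This is a smooth function of entries of $\Sigma$ on a neighbourhood of the compact closure of their range.

Estimate $\Sigma$ by the sample mean of $(V-\widehat\beta(X))(V-\widehat\beta(X))'$. Entry $(j,k)$ differs from the sample mean of $\tilde V_j\tilde V_k$ by a bias of at most $\epsilon_j\epsilon_k$ and a centred term that is $o_P(N^{-1/2})$. For every entry that $T$ uses, the bias is $o(N^{-1/2})$. The delta method gives, uniformly,
$$\widehat T-T=\frac1N\sum_i\varphi_P(W_i)+o_P(N^{-1/2}),$$
with $\varphi_P$ centred and uniformly bounded. The plug-in sample variance $\widehat\sigma^2$ is uniformly consistent for $E_P\varphi_P^2$.

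Use the interval $\widehat T\pm c_\alpha(\widehat\sigma\vee\sigma_0)/\sqrt N$, with $\sigma_0^2=c^2/d_z$. Along any sequence on which $E_P\varphi_P^2$ converges, the studentized statistic is asymptotically centred normal with variance at most one. So the procedure is robust.

On $\mathcal P_0$ we have $\Omega\succeq c^2I$ and $\|\Pi\|^2\le d_z$, so $\sigma_*^2\ge\sigma_0^2$. Also $\varphi_P=(\Pi'H\Pi)^{-1}\Pi'H\tilde ZU$, because $\bar m(\theta_0)=0$. With $x=H^{1/2}\Pi$ and $B=H^{1/2}\Omega H^{1/2}$,
$$\frac{E_P\varphi_P^2}{\sigma_*^2}=\frac{(x'Bx)(x'B^{-1}x)}{(x'x)^2}.$$
By the Kantorovich inequality, this ratio is at most $(1+k)^2/(4k)$ when $B$ is positive definite with condition number at most $k$. Since $\underline vS\preceq\Omega\preceq\kappa\underline vS$, we may take $k=\kappa$ in (i) and $k=\kappa\lambda$ in (ii).

**Lower bounds.** Take a robust procedure with inefficiency at most $K$.

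*Step 1: two designs with the same marginals.* Fix $\kappa'\in(1,\kappa)$. Take $\lambda'=1$ in (i) and $\lambda'\in(1,\lambda)$ in (ii). Let $p=1/(8\lambda)$. Design 1 has
$$(v_1,v_2)=\Big(\frac1{2\kappa'},\frac12\Big),\qquad(s_1,s_2)=\Big(\frac1{\lambda'},1\Big).$$
Design 2 interchanges the two entries of each pair.

The controls determine one of eight equally likely types $(A,B_1,B_2)\in\{1,2\}\times\{\pm1\}^2$. Given the type:

- $Z_{3-A}=B_{3-A}$;
- $Z_A\in\{\pm1\}$ has mean $B_A\sqrt{1-s_A}$;
- $Z_3,\dots,Z_{d_z}$ are independent of each other and of $Z_A$, and uniform on $\{\pm2^{-1/2}\}$.

For small $m\in\mathbb R^2$, given the type and $Z$, let
$$\Pr\{(Y,D)=(\pm1,0)\}=\frac{v\pm\mu_Y}2,\qquad\Pr\{(Y,D)=(0,\pm1)\}=\frac{1-v\pm\mu_D}2,\tag{8}$$
where
$$v=v_A,\qquad\mu_Y=2m_A\tilde Z_A/s_A,\qquad\mu_D=2p\tilde Z_A/s_A .$$
These are probabilities, since $|\mu_D|\le1/2$ and $m$ is small. Denote the resulting profiles by $\pi_m^1$ and $\pi_m^2$.

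Direct calculation gives $\ell=r=0$ and
$$\Pi=(p,p,0,\dots)',\qquad E[\tilde Z\tilde Y]=(m_1,m_2,0,\dots)',\qquad S=\tfrac12\operatorname{diag}(s_1,s_2,1,\dots,1).$$
If $m=(p\theta,p\theta)$, then (4) holds with $\theta_0=\theta$ and $E[U^2|X,Z]=v_A+\theta^2(1-v_A)$. For small $\theta$ the law lies in $\mathcal P_0$. It remains there when the type frequencies are perturbed slightly.

Put $\omega_j=s_jv_j/2$. At $m=0$, the matrix $\Omega$ is diagonal with first two entries $\omega_1,\omega_2$. Both designs therefore have
$$\sigma_*^2=\frac{\omega_1\omega_2}{p^2(\omega_1+\omega_2)}.\tag{9}$$
The likelihood ratio of one observation under $m$, relative to $m=0$, is
$$1+\sum_{j=1}^2m_jY\tilde Z_j/\omega_j.\tag{10}$$
The score is bounded and has covariance $\operatorname{diag}(1/\omega_1,1/\omega_2)$ at $m=0$.

In both designs $Z$ is uniform on its support and independent of $A$, and $E[\tilde Z_A\mid Z,A]=s_AZ_A$. Hence, given $Z$ alone, (8) holds with
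$$v=(v_1+v_2)/2,\qquad\mu_Y=m_1Z_1+m_2Z_2,\qquad\mu_D=p(Z_1+Z_2).$$
So the two designs have the same law of $V$. When $\lambda'=1$, they also have the same law of $z(X)$ and the same $\Sigma$.

This verifies the claim made after Proposition 1. With $\lambda'=1$ and small $m_1\ne m_2$, two-step GMM averages the ratios $m_j/p$ with weights proportional to $1/\{v_j+\theta^2(1-v_j)\}$, where $\theta$ is the common 2SLS value. Its estimand differs between the designs.

*Step 2: the estimand cannot separate the designs.* Apply A.1, Case II, to the following restriction of the problem.

- $\mathcal V$ is the finite support above, and $t=(Z_1,Z_2)$.
- $\mathcal Q$ is the set of laws on $\mathcal V$ under which $Y,D,Z_3,\dots,Z_{d_z}$ have mean zero. Thus $\mathcal B=[-1,1]^2$.
- $\mathcal O$ contains the profiles whose $\Sigma$ lies in a small open convex neighbourhood of the segment joining $\Sigma(\pi_0^1)$ and $\Sigma(\pi_0^2)$.

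Since $\Sigma$ is continuous and linear in the profile, $\mathcal O$ is open and convex. Along the segment, $\Pi$ is constant, $E[\tilde Z\tilde Y]=0$ and $S\succeq I/(2\lambda)$. The restricted class is therefore contained in $\mathcal P_{IV}$ if the neighbourhood is small enough. The remaining first steps are supplied at their true value, zero.

By Definition 3(b) and (c), there are $C<\infty$ and $\gamma<1/2$ with the following property for all large $N$. Uniformly over admissible pairs, the midpoint of the interval exceeds $T+C/\sqrt N$ with probability at most $\gamma$, and falls below $T-C/\sqrt N$ with probability at most $\gamma$.

Take the truncated median of the midpoints from $n$ independent samples of size $N$, all using the same first step. Letting $n\to\infty$ gives
$$R(\epsilon_z,\epsilon_z)\le C/\sqrt N .$$
So $\underline\epsilon$ is removable in (i) and (ii), and all products are removable in (ii). Theorem 1(ii) in the first case, and Theorem 1(iii) in the second, give for all small $m$
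$$F(\pi_m^1)=F(\pi_m^2)=:f(m).$$
By Definition 3(a) and the definition of $F$, we have $f(p\theta,p\theta)=\theta$ for small $\theta$.

*Step 3: short intervals limit the increments of $f$.* For design $i$, put $\|h\|_i^2=\sum_jh_j^2/\omega_j$, using that design's values of $\omega_j$. Fix $K'>K$, and let $\Delta=2c_\alpha\sqrt{K'}\sigma_*$ with $\sigma_*$ from (9). We claim that if $\|h'-h\|_i<2c_\alpha$, then
$$\sqrt N\{f(h'/\sqrt N)-f(h/\sqrt N)\}\le\Delta\quad\text{for all large }N.\tag{11}$$

Call an assignment $\chi$ of types to points of $[0,1]$ *$N$-balanced* if each type frequency is within $1/N$ of its probability. Let $P_{\chi,m}$ be the corresponding law in design $i$. For fixed $N$, the random assignment that defines $F$ is $N$-balanced with probability tending to one as $M\to\infty$. It therefore suffices to show that, for all large $N$ and all $N$-balanced $\chi$,
$$T(P_{\chi,h'/\sqrt N})-T(P_{\chi,h/\sqrt N})\le\Delta/\sqrt N .$$

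Suppose this fails along a subsequence $\chi_N$. Denote the two laws by $P_N'$ and $P_N$, and let $P_N^0=P_{\chi_N,0}$. Supply the true first step of $P_N^0$, which is admissible for all three laws.

By (10), a Taylor expansion and the central limit theorem, the experiments are locally asymptotically normal with information $\operatorname{diag}(1/\omega_1,1/\omega_2)$. The three sequences of sample laws are thus mutually contiguous. Under $P_N$, the log likelihood ratio of $P_N'$ to $P_N$ converges to $\mathcal N(-e^2/2,e^2)$, where $e=\|h'-h\|_i$.

For large $N$ we have $P_N^0\in\mathcal P_0$, and its efficient variance tends to (9). So $\overline T_N-\underline T_N\le\Delta/\sqrt N$ with probability tending to one under $P_N^0$. By contiguity the same holds under $P_N'$.

Consider the test that rejects when $\underline T_N>T(P_N)$. Its size under $P_N$ is at most $\alpha/2+o(1)$. It rejects whenever $\overline T_N\ge T(P_N')$ and the length is at most $\Delta/\sqrt N$. So its power under $P_N'$ is at least $1-\alpha/2-o(1)$.

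By the Neyman–Pearson lemma, the power is at most $\Phi(e-c_\alpha)+o(1)$. This forces $e\ge2c_\alpha$, a contradiction. Hence (11) holds.

*Step 4: one step in each design.* Let $\omega_1,\omega_2$ take their design 1 values. Choose $0<\xi<2c_\alpha\sqrt{\omega_1+\omega_2}$, and put
$$u=\frac{\xi\,(\omega_1,\omega_2)}{\omega_1+\omega_2}.$$
Then
$$\|u\|_1=\|(\xi,\xi)-u\|_2=\frac{\xi}{\sqrt{\omega_1+\omega_2}}<2c_\alpha,$$
where the subscripts refer to the designs.

Apply (11) from $0$ to $u$ in design 1, and from $u$ to $(\xi,\xi)$ in design 2. Both endpoints of this path are correctly specified, so adding the two inequalities gives $\xi/p\le2\Delta$. Letting $\xi$ increase to its bound and using (9),
$$K'\ge\frac{(\omega_1+\omega_2)^2}{4\omega_1\omega_2}=\frac{(1+\kappa'\lambda')^2}{4\kappa'\lambda'}.$$
Finally let $K'\downarrow K$ and $\kappa'\uparrow\kappa$, and in (ii) let $\lambda'\uparrow\lambda$. ∎

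### A.7 Proof of Proposition 2

(a) The upper bound is that of Theorem 3(i). For the lower bound we modify Step 1, keeping the values $v_1,v_2$. Use $4+2n$ types, each with probability $w=1/(4+2n)$. The law of $(Y,D)$ is again (8), and $Z_3,\dots,Z_{d_z}$ are independent and uniform on $\{\pm\sqrt w\}$.

- There are four types $(A,B)\in\{1,2\}\times\{\pm1\}$. For these, $Z_{3-A}=B$, and $Z_A$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set $\mu_Y=m_AZ_A$ and $\mu_D=Z_A/2$. Set $v=v_A$ if $Z_A\ne0$, and $v=v_{3-A}$ otherwise.
- There are $2n$ types $(B,l)$, with $B=\pm1$ and $1\le l\le n$. For these, $(Z_1,Z_2)$ is uniform on $\{a_{l-1},a_l\}$, where $a_l=B\,(l/n,\,1-l/n)$. Set $\mu_Y=\mu_D=0$. Set $v=v_1$ at $a_{l-1}$ and $v=v_2$ at $a_l$.

Design 2 interchanges $v_1$ and $v_2$.

Given the type, $v$ is equally likely to be $v_1$ or $v_2$. All conditional moments of order at most two are therefore the same in the two designs. Given $Z$, it is again true that $v$ is equally likely to be $v_1$ or $v_2$. So the law of $V$ is also the same.

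Step 2 now applies through Theorem 1(ii). Take $\mathcal Q$ to be all laws on the finite support, and $t$ the vector of monomials of degree one and two.

Put $p=1/2$ and $\omega_j=v_j/w$. The model holds with $\theta_0=\theta$ at $m=(p\theta,p\theta)$. The likelihood ratio is affine in $m$, with bounded score and information $\operatorname{diag}(1/\omega_1,1/\omega_2)$ at zero. We have $\Pi=(w/2,w/2,0,\dots)'$.

The types $(B,l)$ contribute $O(w/n)$ to the upper $2\times2$ blocks of $S$ and $\Omega$. Hence $S=w\{I+O(1/n)\}$, and (9) holds up to a factor $1+O(1/n)$. For large $n$ and all sufficiently small $c$, the correctly specified laws with small $\theta$ therefore lie in $\mathcal P_0$.

In Step 3, the true first step at $m=0$ has error $O(N^{-1/2})=o(\epsilon_N)$ under the local alternatives, so it is still admissible. Steps 3 and 4 give
$$K^*\ge\frac{(1+\kappa')^2}{4\kappa'}\{1-O(1/n)\}.$$
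Let $c\downarrow0$, then $n\to\infty$ and $\kappa'\uparrow\kappa$.

(b) Each second or fourth moment of $\tilde V$ has the form $E_P[a(V)+b(\beta_P(X))]$, where $b$ is a polynomial in the conditional moments of order at most three. Its score (2) is bounded, is Lipschitz in the value of the first step, and has bias $O(\epsilon_N^2)=o(N^{-1/2})$.

Let $\theta_1$ be the 2SLS estimand and $\Omega_1=E_P[\tilde Z\tilde Z'(\tilde Y-\theta_1\tilde D)^2]$. Take
$$H=\Big\{\Omega_1+\big(c^{2d_z}-\det\Omega_1\big)_+^3\,I\Big\}^{-1}.$$
The resulting GMM estimand is a twice continuously differentiable function of these moments near the closure of their range. On $\mathcal P_0$ we have $H=\Omega^{-1}$. The upper-bound argument of A.6 applies with $B=I$, and gives inefficiency at most $K$ for every $K>1$. ∎
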